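# Entry-Specific Matrix Estimation under Adaptive Sampling Patterns: Minimax Error at Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entry-specific guarantees for matrix completion under arbitrary sampling patterns assume that the pattern is independent of the noise. This fails whenever earlier outcomes influence what is observed next. We remove the assumption and determine the best accuracy that a given sub-pattern can certify for a given entry. For matrices of any fixed rank with row and column fixed effects, the answer is a deterministic modulus of continuity. Up to a constant factor in $\sigma$, adaptively sampled noise of variance $\sigma^2$ is equivalent to an adversarial perturbation with a squared budget of $\sigma^2\log n$ for each row and each column. No incoherence, boundedness or exploration condition is needed. The lower bound holds for every sub-pattern and every signal once the full matrix is polynomially larger than the sub-pattern, even if the sampling rule is deterministic and known. For additive matrices the answer is explicit. Distribute unit mass over the vertices, give each edge a conductance proportional to the smaller mass of its endpoints, and minimize the effective resistance. The resulting electrical flow is an optimal polynomial-time estimator, whereas least squares can be worse by a factor of $\sqrt{n/\log n}$.

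## 1 Introduction

Ratings, wage records and clinical outcomes form matrices in which most entries are missing. Matrix completion predicts these entries by exploiting low rank. The classical theory [2] samples uniformly and gives one guarantee for the whole matrix. Real patterns are irregular, and they reveal far more about some entries than about others.

Chen, Xi and Yu [1] therefore asked for the minimax error of each individual entry, as a function of an arbitrary pattern. For additive matrices, they showed that the squared error is of order $\sigma^2$ times an effective resistance in the bipartite graph of observations. For rank-1 matrices they obtained bounds from disjoint paths. They left general rank open.

Their key assumption is that the pattern may depend on the signal but not on the noise. In the motivating applications it usually depends on both. A user leaves after a bad experience, a worker moves after a wage shock, and a patient is treated after a poor reading. This leads to the following question.

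> **Adaptive entry-specific estimation.** *Suppose each observed position may depend on all earlier outcomes. How accurately does an arbitrary pattern determine a given entry of a low-rank matrix, and what replaces the effective resistance?*

### 1.1 Adaptive Sampling

**Definition 1 (Sampler).** Let $M^*\in\mathbb R^{n\times n}$ and let $(\mathcal F_t)$ be a filtration. At each time $t\le n^2$, a *sampler* makes an $\mathcal F_{t-1}$-measurable choice either to do nothing or to select an entry $e_t$. In the second case it observes
$$Y_t=M^*_{e_t}+E_t,\qquad \mathbb E[e^{zE_t}\mid\mathcal F_{t-1}]\le e^{z^2\sigma^2/2}\quad\text{for all }z\in\mathbb R,$$
where $E_t$ is $\mathcal F_t$-measurable. The *log* is the sequence of pairs $(e_t,Y_t)$. The *pattern* $\Omega$ records how often each entry was selected.

The sampler may depend on $M^*$, so confounding is allowed. Any larger polynomial horizon would change only the constants.

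### 1.2 Low-Rank Matrices with Fixed Effects

**Definition 2.** Let $\mathcal M_r(n)$ be the set of matrices
$$AB^\top+a\mathbf 1^\top+\mathbf 1b^\top,\qquad A,B\in\mathbb R^{n\times r},\quad a,b\in\mathbb R^n .$$
The members of $\mathcal M_0(n)$ are called *additive*.

This is a standard model for causal panel data [23]. It contains all matrices of rank at most $r$, and its members have rank at most $r+2$.

### 1.3 Sub-Patterns

Effective resistance, disjoint paths [1] and dense submatrices [5] all give guarantees of one form: if the pattern contains a certain configuration around an entry, then that entry can be estimated to a certain accuracy. We seek the best guarantee of this form.

**Definition 3 (Template).** A *template* is an $N\times N$ matrix $H$ of nonnegative integers with $N\ge2$ and $H_{11}=0$. Let $d\ge1$ bound its row and column sums. A *copy* of $H$ in $\Omega$ is a pair of injections $\pi,\pi':[N]\to[n]$ that fix $1$ and satisfy $\Omega_{\pi(k)\pi'(l)}\ge H_{kl}$ for all $k,l$.

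Thus the target entry $(1,1)$ is fixed in advance, while the other rows and columns of the configuration are found in the data. If they too were named in advance, a fixed flow would have martingale error and the bound of [1] would persist.

### 1.4 Summary of Contributions

1) For every fixed rank, we characterize the accuracy that a template can certify (Theorem 4). It is the largest change of the target entry among models that are within $\sigma\sqrt{\log n}$ of the truth in a *density norm*, up to a constant factor in this radius.

- One estimator attains the bound for all entries and patterns at once (Theorem 3).
- The lower bound is our main technical result. For *any* two models that are close in the density norm, we construct adaptive experiments whose data have exactly the same law (Theorem 5).
- The lower bound survives when the statistician knows the sampler.

2) For additive matrices, we identify the quantity that replaces effective resistance and attain it with a convex program (Theorems 1 and 2).

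- The formula also covers a log followed by a non-adaptive batch. With an empty log it reduces to the effective resistance of [1].
- Least squares can have error of order $\sigma\sqrt n$ on an entry that our estimator recovers to within $O(\sigma\sqrt{\log n})$.

**Notation.** The letters $c,C$ denote positive absolute constants, and $\lesssim$ and $\asymp$ hide such constants. We assume $n\ge2$ and $\delta\in(0,1)$. All lower bounds use independent $\mathcal N(0,\sigma^2)$ noise.

## 2 Related Literature

**Matrix Completion: Irregular Patterns.** The closest work is [1]. Király and Theran [3] gave entrywise bounds in rank one under multiplicative noise. Jochmans and Weidner [4] related fixed-effect regression to graph connectivity. Entry-specific bounds at higher rank are known for structured patterns [5, 6, 7]. In these works the pattern does not react to the noise. Dwivedi et al. [8] allow it to react, but assume i.i.d. latent factors and a lower bound on the sampling probabilities.

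**Adaptively Collected Data.** In linear regression, adaptivity can inflate the squared error of one coordinate by roughly the dimension. Upper bounds follow from [9], and lower bounds for specially constructed designs appear in [10, 11]. Lin et al. [12] reduce the factor when few coordinates are adaptive. Feedback in two-way models is studied in [13, 14]. To our knowledge, no earlier result gives matching bounds for every sub-pattern, even for additive matrices.

**Tools.** Moduli of continuity as minimax benchmarks go back to Donoho and Liu [15], with a local version in [16]. The density norm is a weighted form of the Littlewood norm studied by Varopoulos [17]. Identity (2) and the peeling argument below come from the densest subgraph problem [18]. Convex minimization of resistance is studied in [19]. Our confidence set applies the least squares argument of Russo and Van Roy [20] to all submatrices at once. Rejection sampling is also used to transform pairs of distributions in average-case reductions [24].

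## 3 Entry-Specific Estimation for Additive Matrices

### 3.1 Graph Construction

Let $V=\{u_1,\dots,u_n,v_1,\dots,v_n\}$. Each observation of entry $(k,l)$ is a separate edge $e=u_kv_l$, and we write $D_e=D_{kl}$ for a matrix $D$. For $U\subseteq V$, define
$$\|D\|_{\Omega,U}^2=\sum_{e\in\Omega,\ e\subseteq U}D_e^2,\qquad \|D\|_\Omega^2=\max_{U\ne\emptyset}\frac{\|D\|^2_{\Omega,U}}{|U|}.\tag{1}$$
We call the seminorm $\|\cdot\|_\Omega$ the *density norm*. It can only grow when observations are added.

The norm describes a budget for each row and column. Suppose each edge is charged to one of its endpoints, and the values $D_e^2$ charged to any vertex sum to at most $\rho^2$. Then $\|D\|_\Omega\le\rho$. Conversely, if $\|D\|_\Omega\le\rho$, repeatedly deleting a vertex of least weighted degree gives such a charging with budget $2\rho^2$.

For a probability vector $\mu$ on $V$ and an edge $e=uv$, put $\mu_e=\min(\mu_u,\mu_v)$. The level sets $U_s=\{x:\mu_x>s\}$ satisfy
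$$\mu_e=\int_0^1\mathbf 1\{e\subseteq U_s\}\,ds,\qquad \int_0^1|U_s|\,ds=1.$$
Hence $\sum_e\mu_eD_e^2\le\|D\|_\Omega^2$, with equality when $\mu$ is uniform on a maximizer in (1). That is,
$$\|D\|_\Omega^2=\max_\mu\sum_{e\in\Omega}\mu_eD_e^2.\tag{2}$$

In this section only, the log may be followed by a *fresh batch* $\Omega^\circ$. Its positions may depend on the log. Given the log and these positions, its noise variables are independent, centered and $\sigma^2$-sub-Gaussian. Either $\Omega$ or $\Omega^\circ$ may be empty.

### 3.2 Reweighted Flow Estimator

Fix $(i,j)$ and suppose that $u_i$ and $v_j$ are connected in $\Omega\cup\Omega^\circ$. Orient all edges from rows to columns. As observed in [1], conservation gives $\sum_ef_eM^*_e=M^*_{ij}$ for every additive $M^*$ and every unit flow $f$ from $u_i$ to $v_j$.

Under adaptive sampling, any row or column on which a flow relies may have been selected for its noise. We therefore make the flow pay for the vertices it uses.

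**Definition 4 (Adaptive resistance).** Given $\mu$, assign the conductances
$$c_e=\frac{\mu_e}{\log n}\quad(e\in\Omega),\qquad c_e=1\quad(e\in\Omega^\circ).$$
Let $R_\mu$ be the resulting effective resistance between $u_i$ and $v_j$. The *adaptive resistance* is $R^*_{ij}=\min_\mu R_\mu$.

**Reweighted Flow Estimator (RFE).** Choose a minimizing $\mu$, let $f$ be its unit electrical flow, and return
$$\hat M^{\rm RFE}_{ij}=\sum_ef_eY_e .$$

By Thomson's principle, this amounts to minimizing
$$\sum_{e\in\Omega^\circ}f_e^2+(\log n)\sum_{e\in\Omega}\frac{f_e^2}{m_e}$$
over unit flows $f$, probability vectors $\mu$, and numbers $0\le m_{uv}\le\min(\mu_u,\mu_v)$. This is a second-order cone program that does not involve $\sigma$. The proof of Theorem 1 shows that a constant-factor approximation suffices.

**Lemma 1.** We have
$$R^*_{ij}=\max\Big\{D_{ij}^2:\ D\text{ additive},\ \sum_{e\in\Omega^\circ}D_e^2+\frac{\|D\|_\Omega^2}{\log n}\le1\Big\}.$$

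*Proof.* Write an additive matrix as $D_{kl}=h(u_k)-h(v_l)$. By Dirichlet's principle, $1/R_\mu$ is the minimum of $\sum_ec_eD_e^2$ subject to $h(u_i)=1$ and $h(v_j)=0$. Truncating $h$ to $[0,1]$ increases no $|D_e|$, so we may restrict $h$ to a compact convex set.

The objective is continuous, convex in $h$ and concave in $\mu$. The minimax theorem and (2) give
$$\frac1{R^*_{ij}}=\min_h\Big(\sum_{e\in\Omega^\circ}D_e^2+\frac{\|D\|_\Omega^2}{\log n}\Big).$$
Rescaling $D$ proves the claim. ∎

### 3.3 Theoretical Guarantees

#### 3.3.1 Error Upper Bound

The following lemma controls the noise on all submatrices at once. We state it for every rank and prove it in Appendix A.1.

**Lemma 2.** Let $M^*\in\mathcal M_r(n)$ and $\beta=C\sigma^2(r+1)\log(n/\delta)$. For every sampler, with probability at least $1-\delta$,
$$\Big|\sum_{e\in\Omega,\ e\subseteq U}E_eD_e\Big|\le\frac14\|D\|_{\Omega,U}^2+\beta|U|\tag{3}$$
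for all $U\subseteq V$ and all $D=M-M^*$ with $M\in\mathcal M_r(n)$.

**Theorem 1.** Let $M^*$ be additive and fix $(i,j)$. For every sampler and fresh batch, with probability at least $1-\delta$,
$$\big(\hat M^{\rm RFE}_{ij}-M^*_{ij}\big)^2\le C\sigma^2R^*_{ij}\log(2/\delta),$$
where $R^*_{ij}=\infty$ if $u_i$ and $v_j$ are disconnected.

*Proof.* The error is $\sum_ef_eE_e$. By Ohm's law, $f_e=c_eD_e$, where $D$ is the additive matrix of voltage differences. Moreover $\sum_ec_eD_e^2=R^*_{ij}$.

Use Lemma 2 with $r=0$ and failure probability $\delta/2$. For $z>0$, apply (3) to $zD$ on the level set $U_s$, integrate over $s$, and divide by $z\log n$. This gives
$$\Big|\sum_{e\in\Omega}f_eE_e\Big|\le\frac{zR^*_{ij}}4+\frac\beta{z\log n}.$$
The best $z$ makes the right side $\sqrt{\beta R^*_{ij}/\log n}$, and $\beta/\log n\lesssim\sigma^2\log(2/\delta)$.

The weights on $\Omega^\circ$ do not depend on the fresh noise, and their squares sum to at most $R^*_{ij}$. The sub-Gaussian tail bound therefore controls the remaining sum with probability at least $1-\delta/2$. ∎

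#### 3.3.2 Minimax Lower Bound

Let $H$ be a template and let $H^\circ$ be any $N\times N$ count matrix. Write $R^*(H,H^\circ)$ for their adaptive resistance at $(1,1)$, computed with the same factor $\log n$, and assume it is finite. A copy of $(H,H^\circ)$ is one pair of injections that embeds $H$ in $\Omega$ and $H^\circ$ in $\Omega^\circ$. When a copy exists, Rayleigh monotonicity gives $R^*_{11}\le R^*(H,H^\circ)$. The next result therefore matches Theorem 1 up to an absolute constant.

**Theorem 2.** Let $n\ge C(Nd)^2$. For every estimator there are an additive $M^*$ and a sampler such that, with probability at least $1/3$, the data contain a copy of $(H,H^\circ)$ and
$$\big(\hat M_{11}-M^*_{11}\big)^2\ge c\sigma^2R^*(H,H^\circ).$$
If $n\ge C(Nd)^{16}$, a single deterministic sampler works against all estimators.

*Proof.* Lemma 1 gives an additive $D$ with
$$D_{11}^2=R^*(H,H^\circ),\qquad \sum_{e\in H^\circ}D_e^2\le1,\qquad \|D\|_H\le\sqrt{\log n}.$$
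Apply Theorem 5 below to $M^0=0$ and $M^1=c_0\sigma D$, for a small constant $c_0\le1/5$. Whenever the sampler succeeds, observe the fresh batch $H^\circ$ on the copy it has built.

Condition on the log, the copy and the matrix $X$ of Theorem 5. The fresh batch is then Gaussian, and its means in the two worlds are at distance at most $\sigma/5$. It thus adds at most $0.1$ to the total variation distance, for a total of at most $0.12$.

Every estimate is at least $c_0\sigma|D_{11}|/2$ away from one of the two target values. Hence the probabilities of "success and an error at least this large" in the two worlds sum to at least $0.89-0.12>2/3$. One of them exceeds $1/3$, and so does the corresponding probability for some pair $(M^*,\text{sampler})$ in that world. ∎

### 3.4 Application to Panel Data with Feedback

In the heterogeneous two-way fixed effects model of [1], the mean outcomes under control and under treatment are both additive. Let treatment depend arbitrarily on past outcomes. The control and treated observations then form two logs as in Definition 1. By Theorem 1, the difference of the two RFEs estimates an individual effect with squared error
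$$O\big(\sigma^2(R^*_{\rm control}+R^*_{\rm treated})\log(2/\delta)\big).$$
No assignment probabilities are needed.

#### 3.4.1 Failure of Least Squares

Take $M^*=0$ and an odd $L\ge3$. Observe $(1,1)$ once, and then grow $L$ paths of length $L$ from $u_1$ to $v_1$. At each step except the last, observe the edges to two unused vertices. Continue along the edge whose observation is larger after multiplying by its sign in the flow. This is possible with $n\asymp L^2$.

Least squares equals the unweighted electrical flow estimator [1]. That flow puts weight $1/2$ on the direct edge, $1/(2L)$ on each path, and none on the abandoned edges. Each choice contributes $\sigma/\sqrt\pi$ in expectation to its path. The estimator therefore has bias
$$\frac{(L-1)\sigma}{2\sqrt\pi}\asymp\sigma\sqrt n$$
and variance $O(\sigma^2)$, although the effective resistance is $1/2$. By contrast, taking $\mu$ uniform on $\{u_1,v_1\}$ gives $R^*_{11}\le2\log n$.

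#### 3.4.2 Example with a Staircase Pattern

Join $u_1$ to $v_1$ through an even number $L$ of layers, each with $w$ vertices, where consecutive layers are completely connected. This is the shape of the staggered exposure pattern in [1]. Call the $2w$ edges at $u_1$ and $v_1$ *terminal*.

| Sampling | Order of the optimal squared error, divided by $\sigma^2$ |
|---|---|
| All edges fresh | $1/w+L/w^2$ |
| Only terminal edges fresh | $(L^2/w)\log n$ |
| All edges logged | $(1+L^2/w)\log n$ |

The first row is the usual resistance. For the upper bound in the second row, take $\mu$ uniform on the layers. For the third, move half of the mass uniformly onto $u_1$, $v_1$ and the two outer layers.

For the lower bounds, use Lemma 1. A voltage that drops by $1/(L-1)$ between consecutive layers has $\|D\|_H^2\le w/(L-1)^2$ and vanishing differences on the terminal edges. In the third row, also use the indicator of $u_1$, which has $\|D\|_H\le1$.

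Thus $2w$ fresh observations restore consistency when $L^2\log n=o(w)$.

## 4 Entry-Specific Estimation for Low-Rank Matrices

We now allow any rank $r$. Define the *entry modulus*
$$\omega_{ij}(M,\Omega;\rho)=\sup\big\{|M'_{ij}-M_{ij}|:\ M'\in\mathcal M_r,\ \|M'-M\|_\Omega\le\rho\big\}\in[0,\infty],$$
where $M'$ has the same size as $M$. The modulus is unchanged when an additive matrix is added to $M$. For $r=0$, Lemma 1 shows that it equals $\rho\sqrt{R^*_{ij}/\log n}$.

### 4.1 Simultaneous Least Squares Estimator

In Section 3.4.1, many slightly biased observations outweigh a single reliable one. To prevent this, we require a good fit on every submatrix. Put
$$S_U(M)=\sum_{e\in\Omega,\ e\subseteq U}(Y_e-M_e)^2.$$
With $\beta$ as in Lemma 2, define
$$\mathcal C=\Big\{M\in\mathcal M_r(n):\ S_U(M)\le\inf_{M'\in\mathcal M_r(n)}S_U(M')+2\beta|U|\ \text{ for all }U\subseteq V\Big\}.$$
The estimator $\hat M$ is any member of $\mathcal C$. The confidence interval for $(i,j)$ is the convex hull of $\{M_{ij}:M\in\mathcal C\}$. We do not claim that these can be computed efficiently.

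### 4.2 Theoretical Guarantees

**Theorem 3.** For every $M^*\in\mathcal M_r(n)$ and every sampler, the following holds with probability at least $1-\delta$. The set $\mathcal C$ contains $M^*$, and every $\hat M\in\mathcal C$ satisfies
$$\|\hat M-M^*\|_\Omega\le\rho:=C\sigma\sqrt{(r+1)\log(n/\delta)}.$$
In particular, $|\hat M_{ij}-M^*_{ij}|\le\omega_{ij}(M^*,\Omega;\rho)$ for all $(i,j)$.

*Proof.* On the event of Lemma 2, expanding the square gives
$$S_U(M)-S_U(M^*)\ge\tfrac12\|M-M^*\|^2_{\Omega,U}-2\beta|U|$$
for all $U$ and $M$. Hence $M^*\in\mathcal C$. For $M\in\mathcal C$ the left side is at most $2\beta|U|$, so $\|M-M^*\|_\Omega^2\le8\beta$. ∎

To state optimality, fix a template $H$ and a signal $M\in\mathcal M_r(N)$. A *copy of $(M,H)$* is a copy of $H$ whose $N\times N$ submatrix of $M^*$ equals $M$ plus an additive matrix. Let $\varepsilon_n(M,H)$ be the infimum of all $\varepsilon$ for which some interval estimator $I$ satisfies
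$$\mathbb P(M^*_{11}\in I)\ge0.9,\qquad \mathbb P\big(\text{there is a copy of }(M,H)\text{ and }|I|>\varepsilon\big)\le0.1$$
for every $M^*\in\mathcal M_r(n)$ and every sampler. This is a local benchmark, since $I$ may be tailored to $(M,H)$.

**Theorem 4.** For every $r\ge0$, every template $H$, every $M\in\mathcal M_r(N)$ and every $n\ge C(Nd)^2$,
$$\omega_{11}\big(M,H;\,c\sigma\sqrt{\log n}\big)\ \le\ \varepsilon_n(M,H)\ \le\ 2\,\omega_{11}\big(M,H;\,C\sigma\sqrt{(r+1)\log n}\big).$$
Moreover:

- If $n\ge C(Nd)^{16}$, the lower bound holds even when the estimator is told the sampler.
- If only $n\ge\max\{d,\,CN\log N\}$, the upper bound is unchanged and the lower bound holds with radius $c\sigma/\sqrt{\log(2d)}$.

The lower bounds rest on the next theorem. A *world* is a probability distribution over pairs $(M^*,\text{sampler})$, drawn before any noise is generated.

**Theorem 5.** Let $H$ be a template and let $M^0,M^1\in\mathcal M_r(N)$.

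(a) Put $q=\lfloor n/N\rfloor$ and $\kappa=\log\big(q/\log(20N)\big)$. Suppose that $d\le n$, $\kappa>0$ and
$$\|M^1-M^0\|_H\le\frac{\sigma\kappa}{30\sqrt{\kappa+\log(17\sqrt d)}}.\tag{4}$$
Then there are two worlds $\theta\in\{0,1\}$ with the following properties.

1. In world $\theta$, we have $M^*\in\mathcal M_r(n)$ and $M^*_{11}=M^\theta_{11}$.
2. With probability at least $0.9$ the sampler *succeeds*: it builds a copy of $H$ on which $M^*=M^\theta+X$, with $X$ additive.
3. The log, the success indicator, the copy and $X$ have the same joint law in both worlds.

(b) Suppose that $n\ge C(Nd)^{16}$ and $\|M^1-M^0\|_H\le c\sigma\sqrt{\log n}$. Then both worlds can use one deterministic sampler that depends only on past observations. Property 1 still holds, success has probability at least $0.89$, and the laws in property 3 are within total variation distance $0.02$.

If $n\ge C(Nd)^2$, then $\frac14\log n\le\kappa\le\log n$, and the right side of (4) is at least $c\sigma\sqrt{\log n}$. If $n\ge CN\log N$, then $\kappa\ge1$, and it is at least $c\sigma/\sqrt{\log(2d)}$.

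*Proof of Theorem 4.* For the upper bound, use the interval of Section 4.1 with $\delta=0.1$, and work on the event of Theorem 3. Suppose that $M^*=M+X$ on a copy, and let $\hat M\in\mathcal C$. Restrict $\hat M$ to the copy and subtract $X$. The result $M'$ lies in $\mathcal M_r(N)$ and satisfies
$$\|M'-M\|_H\le\|\hat M-M^*\|_\Omega\le\rho,\qquad M'_{11}-M_{11}=\hat M_{11}-M^*_{11}.$$
Hence $|I|\le2\omega_{11}(M,H;\rho)$.

For the lower bounds, let $M^0=M$ and let $M^1$ be any model within the stated radius. Apply Theorem 5, using part (b) for a known sampler. A valid interval contains $M^\theta_{11}$ with probability at least $0.9$ in world $\theta$. So in world $0$, with probability at least $1-0.1-0.12-0.11>0.1$, it contains both values and a copy of $(M,H)$ is present. Therefore $\varepsilon_n(M,H)\ge|M^1_{11}-M_{11}|$. Take the supremum over $M^1$. ∎

#### 4.2.1 Hiding the Difference at One Vertex

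Under (4), a fixed design $H$ can give Kullback–Leibler divergence of order $N\log n$ between $M^0$ and $M^1$. A two-point argument is then of no use. Instead, the sampler tries out rows and columns one at a time and abandons some of them. The abandonment rule is chosen so that the next observation always has the same predictive law in both worlds.

Consider one candidate row or column with a hidden fixed effect $x$. In world $\theta$, its available observations are
$$y_k=x+\theta\Delta_k+E_k,\qquad k=1,\dots,d.$$
After each observation it may be abandoned, by a rule that can use $\theta$, $x$, the observations so far and independent coins. If it is never abandoned, it is *accepted*. Its *record* consists of the observations made, the decisions taken and, on acceptance, the value of $x$.

**Lemma 3.** Let $\Delta\in\mathbb R^d$ and $\alpha\in(0,1]$. There are an order of observation and, for each world, a Gaussian law for $x$ and an abandonment rule, such that the record has the same law in both worlds. The acceptance probability $p$ satisfies
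$$\log\frac1p\le\frac\alpha2\log(17\sqrt d)+\frac{73\|\Delta\|_2^2}{\alpha\sigma^2}.$$

*Proof.* If $\Delta=0$, take $x\sim\mathcal N(0,\sigma^2)$ and always accept. Assume from now on that $\Delta\ne0$.

*Step 1: the order.* Group the nonzero coordinates by the integer $s$ with $2^{s-1}<|\Delta_k|\le2^s$. List the groups by decreasing $s$, sort each group by signed value, and put the zeros last. Set $\Delta_{d+1}=0$ and $g_k=\Delta_{k+1}-\Delta_k$.

The steps within group $s$ have total length at most $2^{s+1}$, and so does the step that leaves it. Summing over this group and all later ones gives $\sum_{j\ge k}|g_j|\le16|\Delta_k|$. Define
$$\eta=\frac{\|\Delta\|_2}{\sqrt d},\qquad \ell_k=\eta+\sum_{j=k}^d|g_j|,\qquad \gamma_k=\Big(\frac{\ell_{k+1}}{\ell_k}\Big)^\alpha .$$
Then $\ell_{d+1}=\eta$. The triangle inequality and the bound $(1-t)^\alpha\le1-\alpha t$ give
$$\sum_{k=1}^d\ell_k^2\le289\|\Delta\|_2^2,\qquad \gamma_k\ge\frac{\ell_{k+1}}{\ell_k},\qquad 1-\gamma_k\ge\frac{\alpha|g_k|}{\ell_k}.\tag{5}$$

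*Step 2: the rule.* Let $z_k=x+\theta\Delta_k$. We maintain the following invariant. Given the record so far and survival up to observation $k$,
$$z_k\sim\mathcal N(\bar m_k,s_k^2).$$
Here $s_k$ is deterministic, $\bar m_k$ is a function of $y_1,\dots,y_{k-1}$, and neither depends on $\theta$. We start with $x\sim\mathcal N(-\theta\Delta_1,\sigma^2)$, so that $\bar m_1=0$ and $s_1=\sigma$.

Under the invariant, $y_k=z_k+E_k$ has the same conditional law in both worlds. After it is observed, $z_k\sim\mathcal N(m_k,\nu_k)$, where
$$\frac1{\nu_k}=\frac1{s_k^2}+\frac1{\sigma^2},\qquad m_k=\nu_k\Big(\frac{\bar m_k}{s_k^2}+\frac{y_k}{\sigma^2}\Big).\tag{6}$$
Hence $z_{k+1}\sim\mathcal N(m_k+\theta g_k,\nu_k)$, which depends on $\theta$. We remove this dependence by rejection sampling, with the common target
$$\mathcal N(m_k+g_k/2,\ \gamma_k\nu_k).$$

If $g_k=0$, nothing is needed, and we put $p_k=1$. Otherwise, let $\Lambda^\theta_k$ be the ratio of the target density to the current density of $z_{k+1}$. Completing the square gives
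$$\sup_z\Lambda_k^\theta(z)=\gamma_k^{-1/2}\exp\Big(\frac{g_k^2}{8\nu_k(1-\gamma_k)}\Big)=:\frac1{p_k},$$
which is the same for both values of $\theta$.

Keep the candidate with probability $p_k\Lambda^\theta_k(z_{k+1})$. Given the record, it is kept with probability exactly $p_k$ in both worlds. If it is kept, $z_{k+1}$ has the target law. This restores the invariant with $\bar m_{k+1}=m_k+g_k/2$ and $s_{k+1}^2=\gamma_k\nu_k$.

Since $z_{d+1}=x$, the value revealed on acceptance also has the same conditional law in both worlds. So the whole record does.

*Step 3: the acceptance probability.* We have $p=\prod_kp_k$. By (5) and (6),
$$\frac{\ell_{k+1}}{\nu_{k+1}}\le\frac{\ell_k}{\nu_k}+\frac{\ell_{k+1}}{\sigma^2}.$$
As $\nu_1=\sigma^2/2$, it follows that
$$\frac{\ell_k}{\nu_k}\le\frac2{\sigma^2}\sum_{j\le k}\ell_j.\tag{7}$$
Using (5) and (7), and then exchanging the sums,
$$\sum_{k:\,g_k\ne0}\frac{g_k^2}{8\nu_k(1-\gamma_k)}\le\sum_k\frac{|g_k|\ell_k}{8\alpha\nu_k}\le\frac1{4\alpha\sigma^2}\sum_j\ell_j\sum_{k\ge j}|g_k|\le\frac{\sum_j\ell_j^2}{4\alpha\sigma^2}\le\frac{73\|\Delta\|_2^2}{\alpha\sigma^2}.$$
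Finally, $\prod_k\gamma_k^{-1/2}=(\ell_1/\eta)^{\alpha/2}\le(17\sqrt d)^{\alpha/2}$. ∎

#### 4.2.2 Building the Template

*Proof of Theorem 5.* We prove (a) here and (b) in Appendix A.2. Put $D=M^1-M^0$ and $\rho=\|D\|_H$. Call the vertices of $H$ other than $u_1$ and $v_1$ *roles*.

*Ordering the roles.* Let $U$ consist of $u_1$, $v_1$ and at least one role. With edge weights $D_e^2$, the degrees inside $U$ sum to at most
$$2\rho^2|U|\le6\rho^2(|U|-2).$$
So some role has weighted degree at most $6\rho^2$ inside $U$. Starting from all the vertices of $H$, put such a role last, delete it, and repeat. This gives an order that begins with $u_1,v_1$.

For a role $w$, let $\Delta^w$ list the values of $D$ on the edges from $w$ to earlier vertices. It has at most $d$ coordinates, and $\|\Delta^w\|_2^2\le6\rho^2$. Since $H_{11}=0$, every edge appears in exactly one list.

Apply Lemma 3 to each $\Delta^w$, with
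$$\alpha=\frac{\kappa}{\kappa+\log(17\sqrt d)}.$$
An empty list is treated as $\Delta=0$. Condition (4) says that $\rho^2\le\sigma^2\kappa\alpha/900$. Each acceptance probability $p$ therefore satisfies
$$\log\frac1p\le\frac\kappa2+\frac{438}{900}\kappa\le\kappa .$$

*The matrix.* Reserve $q$ candidate rows for each row role and $q$ candidate columns for each column role. Row $1$ and column $1$ represent $u_1$ and $v_1$. They count as accepted and have effect $0$.

In world $\theta$, give each candidate an independent effect with the law from Lemma 3. If row $a$ represents $u_k$ and column $b$ represents $v_l$, set
$$M^*_{ab}=M^\theta_{kl}+x_a+x_b .$$
Unreserved rows and columns duplicate the first ones. Duplicating rows or columns and adding fixed effects both preserve the model class. This proves property 1.

*The sampler.* Process the roles in order. For role $w$, try its candidates one at a time until one is accepted. If none is, stop and declare failure.

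To try a candidate, observe it against the accepted representatives of the earlier vertices, along the edges listed in $\Delta^w$. Subtracting $M^0_e$ and the effect of the earlier representative turns such an observation into $x+\theta D_e+E$. We may therefore apply the rule of Lemma 3. An abandoned candidate is never observed again. At most $qNd\le n^2$ observations are made.

Given the past, each candidate is accepted with probability at least $e^{-\kappa}$. Failure thus has probability at most $2N\exp(-qe^{-\kappa})=0.1$. On success, the accepted candidates form a copy of $H$, and $X$ is the additive matrix of their effects. This proves property 2.

*Equality of laws.* We use induction over the candidates. The earlier records determine which candidate is tried next, and they include the effects of all accepted representatives. The effect of the new candidate is independent of these records. By Lemma 3, its record has the same conditional law in both worlds.

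Hence the full list of records has the same law in both worlds. The log, the success indicator, the copy and $X$ are recovered from this list by a map that does not depend on $\theta$. This proves property 3. ∎

### 4.3 Examples

#### 4.3.1 Dense Submatrix

Suppose $H$ contains each entry at most $m$ times. Adding $\rho/\sqrt m$ to the first row changes $M$ by at most $\rho$ in the density norm. For $n\ge C(Nd)^2$, Theorem 4 gives
$$\varepsilon_n(M,H)\gtrsim\sigma\sqrt{(\log n)/m}$$
at every rank. In particular, observing every other entry of an arbitrarily large block once does not certify a consistent estimate of the missing entry. Consistency results based only on such a block, as in [5], need their restrictions on how the pattern arises.

Now suppose $M$ has rank $r+2$. Assume $H$ contains all other entries of an $(r+3)\times(r+3)$ block through $(1,1)$, and that the minor opposite $(1,1)$ is invertible. The Schur complement formula expresses $M'_{11}$ as a smooth function of these entries, for all $M'\in\mathcal M_r$ close to $M$ on them. Each of them moves by at most $\sqrt2\,\|M'-M\|_H$. So for $m=1$ and small $\rho$,
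$$\rho\le\omega_{11}(M,H;\rho)\le C_M\rho,$$
where $C_M$ depends only on this block. Enlarging the block improves the modulus by at most the factor $C_M$.

#### 4.3.2 Disjoint Paths

Let $r=0$, and let $H$ consist of $K$ internally disjoint paths of length $L\ge3$ from $u_1$ to $v_1$. Taking $\mu$ uniform on one path gives $R^*\le L(L+1)\log n$. A voltage that falls linearly from $1$ to $0$ along every path has $\|D\|_H^2\le2/L^2$, so $R^*\ge\frac12L^2\log n$.

The optimal error is therefore of order $\sigma L\sqrt{\log n}$ for every $K$. Under a fixed design it is $\sigma\sqrt{L/K}$.

## 5 Conclusion

When the pattern reacts to the noise, the accuracy that a sub-pattern can certify is the answer to a deterministic stability problem in the density norm. This holds for every sub-pattern, every signal and every fixed rank. For additive matrices, the optimal estimator is still an electrical flow, with conductances chosen by a convex program.

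The results have several limits. The lower bounds use spare rows and columns, unrestricted fixed effects, and freedom in the order of sampling. Guarantees that use the absence of abandoned rows, or a prescribed time order, can be stronger. For growing rank, the two radii in Theorem 4 differ by a factor of order $\sqrt{r+1}$. We give no efficient algorithm for $r\ge1$, and we do not settle the fixed-design problem at general rank.

## Appendix A: Proofs

### A.1 Proof of Lemma 2

We use Warren's bound [21] in the form given in [22]: $P$ real polynomials of degree at most $g$ in $k\le P$ variables realize at most $(8egP/k)^k$ sign vectors in $\{-,0,+\}^P$. Together with the trivial bound $3^P$, this shows that $P$ quadratics in any number $k\ge1$ of variables realize at most $(16eP)^k$ sign vectors.

By scaling, assume $\sigma=1$. Let $\tau=\lceil\sqrt{2\log(4n^2/\delta)}\rceil$. With probability at least $1-\delta/2$, every noise variable satisfies $|E_t|\le\tau$.

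For $D=M-M^*$, define a rounded matrix $Q$ as follows. If $|D_{kl}|>4\tau$, set $Q_{kl}=0$. Otherwise, round $D_{kl}$ toward zero to a multiple of $n^{-2}$.

Fix $U$. The entries of $Q$ inside $U$ are determined by the signs of the polynomials $D_{kl}-j/n^2$, for integers $|j|\le4\tau n^2$. There are at most $P=n^2(8\tau n^2+1)$ of these. They have degree at most two in the $(r+1)|U|$ parameters attached to $U$. Hence $Q$ has at most $(16eP)^{(r+1)|U|}$ restrictions to $U$, and this collection does not depend on the data.

For fixed $U$ and $Q$, and either sign, the process
$$\exp\Big(\sum_{s\le t,\ e_s\subseteq U}\big(\pm\tfrac12E_sQ_{e_s}-\tfrac18Q_{e_s}^2\big)\Big)$$
is a supermartingale that starts at $1$. By Markov's inequality, except with probability $2e^{-b|U|}$,
$$\Big|\sum_{e\subseteq U}E_eQ_e\Big|\le\frac14\|Q\|_{\Omega,U}^2+2b|U|.\tag{8}$$
Take $b=(r+1)\log(16eP)+\log(16n/\delta)$. There are at most $(2n)^k$ sets of size $k$. So (8) holds for all $U$ and $Q$, except with probability $2\sum_{k\ge1}(\delta/8)^k\le\delta/2$.

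It remains to pass from $Q$ to $D$. On an edge with $|D_e|>4\tau$, we have $Q_e=0$ and $|E_eD_e|\le D_e^2/4$. On any other edge, $Q_e^2\le D_e^2$ and $|E_e(D_e-Q_e)|\le\tau/n^2$. There are at most $n^2$ edges. Thus (3) holds with
$$\beta=2b+\tau\lesssim(r+1)\log(n/\delta).\qquad∎$$

### A.2 Proof of Theorem 5(b)

The sampler of part (a) uses $\theta$ and the hidden effects. We store its decisions for all possible histories in otherwise unused rows of $M^*$. The new sampler reads only the decision for the history that occurs, and that decision has the same law in both worlds.

Let $n_0=\lfloor n^{1/8}\rfloor$. The hypotheses allow us to run the construction of part (a) in the leading $n_0\times n_0$ block. Call this the *ideal experiment*. It has at most $2n_0$ candidates and at most $n_0^2$ pairs $(a,k)$ of a candidate and a step. Below, $o(1)$ is uniform as $n_0\to\infty$.

*Regularity of the rule.* Give each pair $(a,k)$ an independent uniform coin $\xi_{a,k}$. The ideal sampler keeps the candidate when
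$$\xi_{a,k}\le F^\theta_{a,k}(x_a,m_k),$$
where $F^\theta_{a,k}$ is the probability $p_k\Lambda_k^\theta$ from Lemma 3. As a function of $m_k$, this is either the constant $1$ or a Gaussian bump of height $1$ and variance $\gamma_k\nu_k/(1-\gamma_k)$. By (5), (7) and Cauchy–Schwarz,
$$\frac1{\gamma_k\nu_k}\le\frac{\ell_k}{\eta\nu_k}\le\frac{34d}{\sigma^2}.$$
Hence $F^\theta_{a,k}$ is $(6\sqrt d/\sigma)$-Lipschitz in $m_k$. Candidates with $\Delta=0$ are always kept and need no stored decisions.

By (6), $m_k$ is formed from convex combinations and the shifts $g_j/2$. It is therefore $1$-Lipschitz in $(y_1,\dots,y_k)$ for the maximum norm, and
$$|m_k|\le|z_1|+\max_j|E_j|+2\ell_1 .$$
Here $z_1\sim\mathcal N(0,\sigma^2)$ and $\ell_1\lesssim\sigma\sqrt{\log n_0}$. So with probability $1-o(1)$, all the values $m_k$ lie in $[-\sigma n_0,\sigma n_0]$. Let $\Gamma$ be the grid of spacing $\sigma n_0^{-4}$ in this interval.

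*Storage.* Give all rows and columns outside the block zero latent factors, and give those columns zero effects. Observing an outside row in the last column then returns its row effect plus noise. With $B=n_0^6$, store the following numbers as row effects:

- $Bx_a$, for every candidate $a$;
- $\sigma B\cdot\mathbf 1\{\xi_{a,k}\le F^\theta_{a,k}(x_a,m)\}$, for every pair $(a,k)$ and every $m\in\Gamma$.

This uses at most $2n_0+n_0^2(2n_0^5+1)\le n-n_0$ rows. The resulting matrix lies in $\mathcal M_r(n)$, and it is drawn before any noise.

*The common sampler.* Follow the schedule of part (a). When a candidate is accepted, read its stored effect and divide by $B$. At step $(a,k)$, compute $m_k$ using the effects read so far, and round it to the nearest $\hat m_k\in\Gamma$. Read the row indexed by $(a,k,\hat m_k)$, and keep the candidate exactly when the reading exceeds $\sigma B/2$.

This rule is deterministic. It depends only on $(H,M^0,M^1,\sigma,n)$ and the past observations, and it makes fewer than $n^2$ observations.

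*Coupling.* Add simulated readings to the ideal experiment, using independent noise. Effects are read as above, and $\hat m_k$ is computed from those readings. The reading at row $(a,k,\hat m_k)$ is replaced by $\sigma B$ times the *ideal* decision, plus noise.

The simulated log is obtained from the ideal records by a randomized map that does not depend on $\theta$. So property 3 holds exactly for the simulated experiment.

Run the real and simulated experiments with the same effects, coins and noise. They coincide unless one of the following happens in the simulation.

1. Some reading has noise larger than $\sigma n_0^2$ in absolute value.
2. Some $|m_k|$ exceeds $\sigma n_0$.
3. At some step, $|m_k-\hat m_k|\le2\sigma n_0^{-4}$ and $\xi_{a,k}$ lies between $F^\theta_{a,k}(x_a,m_k)$ and $F^\theta_{a,k}(x_a,\hat m_k)$.

Indeed, outside the first two events, every bit is read correctly and $|m_k-\hat m_k|\le2\sigma n_0^{-4}$ at every step. These two events have probability $o(1)$.

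In the simulation, $\xi_{a,k}$ is independent of $x_a$ and of everything that happens before the decision at step $(a,k)$. The third event therefore has probability at most
$$n_0^2\cdot12\sqrt d\,n_0^{-4}=o(1).$$

If the constant in $n\ge C(Nd)^{16}$ is large enough, the real and simulated experiments agree with probability at least $0.99$ in each world. This gives success probability at least $0.89$ and total variation distance at most $0.02$. ∎
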